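\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\widehat{\pi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Competition as a Substitute for Commitment in the N-agent Mean-Variance Problem with a Common Stock and an Exponential Horizon}
\author{Claude}
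\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether competing mean-variance investors who cannot commit may nevertheless all follow their pre-commitment strategies. The setting is the $n$-agent game of Liang, Xiong and Yang, with state-dependent risk aversion and an exponential horizon. Initial risk tolerances are positive and the average competition parameter is below one. Suppose that the agents trade a common stock and the interest rate is zero. We prove that the pre-commitment outcome is generated by a smooth, stationary, time-consistent feedback equilibrium if and only if $n\ge3$ and the ratio of the competition parameter to the initial risk tolerance is not the same for all agents. The equilibrium can be taken affine in the wealth vector. Next, let the interest rate be positive but less than half the sum of the hazard rate and the squared Sharpe ratio, and let some agent compete. Then such an affine equilibrium exists for almost all initial wealths and risk aversions if $n\ge4$, and for almost none if $n=2,3$. At zero interest rate, we also show that the effect disappears when all agents compete and all stocks carry idiosyncratic noise, and that the mean-field limit of our equilibrium outcomes is not the outcome of a smooth stationary mean-field equilibrium.

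\medskip
\noindent\textit{MSC2020 Codes}: Primary 91G10, 91A15; Secondary 93E20, 91A16.

\medskip
\noindent\textit{Keywords}: mean-variance criterion; pre-commitment; equilibrium feedback strategy; relative performance; random horizon
\end{abstract}

\section{Introduction}

A dynamic portfolio that maximizes a mean-variance (MV) criterion today will generally not maximize it tomorrow. The literature responds to this time inconsistency in two ways. The pre-commitment approach of Zhou and Li \cite{ZL} lets the investor bind her future selves, and it produces the efficient frontier. The game-theoretic approach looks for a strategy that no future self wishes to change. See Basak and Chabakauri \cite{BC} and Bj\"ork et al.\ \cite{BKM} for this approach, Bj\"ork et al.\ \cite{BMZ} for state-dependent risk aversion, and Landriault et al.\ \cite{LLLY} for a random horizon.

Both approaches have been applied to investors who compare their wealth with the population average, as in Lacker and Zariphopoulou \cite{LZ}. On a fixed horizon, Shao et al.\ \cite{SXZ} studied Nash equilibria among pre-committed investors, and Huang and Sun \cite{HS} constructed a time-consistent equilibrium for a common stock. Chouhan and Thirumulanathan \cite{CT} computed the strictly positive loss of the latter equilibrium relative to commitment, leaving wealth-dependent equilibria aside. Liang, Xiong and Yang \cite{LXY} formulated the time-consistent game with a random horizon and state-dependent risk aversion. They derived affine strategies for homogeneous agents and for two heterogeneous agents, and they proposed to select among equilibria by the value of the objective.

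In this paper, we ask how good an equilibrium of the game in \cite{LXY} can be. Can a time-consistent equilibrium make every agent follow her pre-commitment strategy exactly? With a common stock, it often can. The mechanism is simplest at zero interest rate. Each agent steers her relative wealth towards a target, as a committed investor does. The targets depend on a linear combination of all wealths, which stays constant as long as nobody deviates. A gain obtained by deviating lowers the deviator's target just enough to leave her expected terminal relative wealth unchanged. Hence a deviation earns no risk premium and only adds variance.

We make three contributions. Unless stated otherwise, the horizon is exponential, initial risk tolerances are positive, and the average competition parameter is below one. First, for a common stock and zero interest rate, we give a complete answer among smooth stationary equilibria (Theorem \ref{th:zero}). The pre-commitment outcome is attained if and only if there are at least three agents and their competition parameters are not proportional to their initial risk tolerances. When risk aversion is state-independent, every agent then has the same mean as in the constant equilibrium of \cite{LXY}, while her variance is divided by $1+\theta^2/\lambda$. Here $\theta$ is the Sharpe ratio and $\lambda$ is the hazard rate.

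Second, our construction gives explicit affine equilibria for heterogeneous agents with a common stock, at any interest rate $0\le r<(\lambda+\theta^2)/2$. Each is an equilibrium for all risk preferences of the model at once (Theorem \ref{th:main}). If $r>0$ and some agent competes, then generically four agents suffice to attain the pre-commitment outcome with affine strategies, and two or three do not (Theorem \ref{th:pos}).

Finally, we identify two limits of the mechanism when $r=0$. It fails if all agents compete and all stocks have idiosyncratic noise (Theorem \ref{th:noise}). It also fails in the mean-field limit: with heterogeneous types, our equilibrium outcomes converge, but not to the outcome of a smooth stationary mean-field equilibrium (Theorem \ref{th:mf}). Thus the convergence question for heterogeneous agents, left open in \cite{LXY}, cannot have a positive answer for all sequences of affine equilibria.

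Several earlier ideas are related to ours. Pre-commitment solutions can be made time-consistent by changing the objective over time, as in Karnam et al.\ \cite{KMZ}. In linear-quadratic policy models, Hahn \cite{Hahn} implemented the commitment solution by a non-Markovian reputational equilibrium, or by delegation with a modified objective. We change neither the objectives nor the state variables. Peer effects on self-control were studied by Battaglini et al.\ \cite{BBT}, through learning about willpower. The observation that different representations of one path create different incentives, and that noise removes this freedom, goes back to Ba\c{s}ar \cite{Bas}. Making a player's expected payoff insensitive to her own action is reminiscent of equalizer strategies in repeated games \cite{BNS,PD}.

Section \ref{sec:n} formulates the $n$-agent game and presents our results for it. Section \ref{sec:mf} treats the mean-field limit, and Section \ref{sec:num} works out a numerical example. Most proofs are in the appendices.

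\section{The $n$-agent game}\label{sec:n}

Subsection \ref{sub:model} introduces the market and the two notions of equilibrium. In Subsection \ref{sub:br}, we characterize best responses and construct a family of equilibria. Subsections \ref{sub:zero} and \ref{sub:pos} treat a common stock with zero and positive interest rates, and Subsection \ref{sub:noise} treats idiosyncratic noise.

\subsection{Model formulation}\label{sub:model}

Let $W_1,\dots,W_n,B$ be independent Brownian motions with augmented filtration $\mathbb F$. Let $\tau$ be an independent exponential time with rate $\lambda>0$. If agent $i$ holds the amount $\pi_i(t)$ in her stock, her wealth satisfies
\begin{equation}\label{eq:X}
\dd X_i=[rX_i+(b_i-r)\pi_i]\,\dd t+\xi_i\pi_i\,\dd W_i+\sigma_i\pi_i\,\dd B,
\end{equation}
in which $b_i>r\ge0$, $\xi_i,\sigma_i\ge0$ and $\xi_i+\sigma_i>0$. We put $\Sigma_{ij}=\xi_i^2\one_{\{i=j\}}+\sigma_i\sigma_j$.

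For $v\in\R^n$, let $\bar v$ denote the average of its entries. We write $e_i$ for the unit vectors, $\one$ for the vector of ones, and $\circ$ for the entrywise product. Given competition parameters $\phi\in[0,1]^n$, define
\[
L=I-\tfrac1n\phi\one^\top,\qquad \ell_i=L_{ii}=1-\phi_i/n,\qquad Z=LX.
\]
Thus $Z_i=X_i-\phi_i\bar X$ is the relative wealth of agent $i$. At the current state $x\in\R^n$, her objective is
\[
J_i(x;\pi)=\mu_i(x)\,\E_x[Z_i(\tau)]-\gamma_i\Var_x[Z_i(\tau)],\qquad \mu_i(x)=\mu_{i1}x_i+\mu_{i2},
\]
with $\gamma_i>0$ and $\mu_{i1},\mu_{i2}\ge0$. Because $\tau$ is memoryless, we may always call the current time $0$. The game starts from a given state $x^0$, and we call $m_i=\mu_i(x^0)/(2\gamma_i)$ the initial risk tolerance of agent $i$. The following assumption is in force unless stated otherwise.

\begin{assumption}\label{as:1}
$\bar\phi<1$, and $m_i>0$ for all $i$.
\end{assumption}

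It follows that
\begin{equation}\label{eq:y}
\det L=1-\bar\phi>0,\qquad L^{-1}=I+\frac{\phi\one^\top}{n(1-\bar\phi)},\qquad y:=L^{-1}m=m+\bar y\phi\in(0,\infty)^n .
\end{equation}

\begin{definition}[Pre-commitment equilibrium]
An $\mathbb F$-progressively measurable strategy $\pi_i$ and its wealth process are admissible if $\E\int_0^\infty e^{-\lambda t}(\pi_i^2+X_i^2)\,\dd t<\infty$. An admissible profile $\pi^*$ is a pre-commitment equilibrium if each $\pi_i^*$ maximizes $J_i(x^0;\cdot)$ over admissible strategies, given the processes $\pi_j^*$, $j\ne i$.
\end{definition}

A feedback strategy is a Lipschitz map $\hp:\R^n\to\R^n$. Its \emph{outcome} from $x$ is the solution $X^x$ of \eqref{eq:X} with $\pi=\hp(X)$ and $X(0)=x$. We call $\hp$ \emph{regular} if it is $C^1$, all its outcomes are admissible, and the functions
\[
G_i(x)=\E_x[Z_i(\tau)],\qquad H_i(x)=\E_x[Z_i(\tau)^2]
\]
are $C^2$ with at most quadratic growth. If $\hp$ is affine with admissible outcomes, then $X^x$ is affine in $x$. In this case $G_i$ is affine, $H_i$ is quadratic, and $\hp$ is regular.

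\begin{definition}[Time-consistent equilibrium]\label{def:eq}
Let $\hp$ be regular. Given $i$, $v_i\in\R$ and $\epsilon>0$, let $\pi^\epsilon$ be the profile in which agent $i$ holds $v_i$ on $[0,\epsilon)$ and uses $\hp_i$ afterwards, while the others use their feedback functions throughout. We call $\hp$ a time-consistent equilibrium if, for all $i$, $v_i$ and $x\in\R^n$,
\begin{equation}\label{eq:def}
\liminf_{\epsilon\downarrow0}\frac{J_i(x;\hp)-J_i(x;\pi^\epsilon)}{\epsilon}\ge0 .
\end{equation}
It \emph{implements pre-commitment} if its outcome from $x^0$ is the wealth process of a pre-commitment equilibrium.
\end{definition}

Condition \eqref{eq:def} is that of \cite{LXY}. As in \cite{HS}, strategies may depend on the whole wealth vector, and competitors keep their feedback functions when an agent deviates. An implementing equilibrium may be chosen with $x^0$ in mind, but it must satisfy \eqref{eq:def} at every state.

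\subsection{Best responses}\label{sub:br}

For $v\in\R^n$, define the generator
\[
\A^vf=\sum_i[rx_i+(b_i-r)v_i]\,\partial_if+\frac12\sum_{i,j}\Sigma_{ij}v_iv_j\,\partial_{ij}f .
\]
The next theorem is a form of the extended Hamilton-Jacobi-Bellman system of \cite{BKM,LXY}. We need it as an equivalence, so we include the proof in Appendix \ref{app:ver}.

\begin{theorem}[Verification theorem]\label{th:ver}
If $\hp$ is regular, then
\begin{equation}\label{eq:GH}
\lambda[G_i-(Lx)_i]=\A^{\hp(x)}G_i,\qquad \lambda[H_i-(Lx)_i^2]=\A^{\hp(x)}H_i .
\end{equation}
Let $v$ agree with $\hp(x)$ except in its $i$-th entry $v_i$. Then the quotient in \eqref{eq:def} converges to $F_i(x,\hp(x))-F_i(x,v)$, in which
\[
F_i(x,v)=[\mu_i(x)+2\gamma_iG_i(x)]\,\A^vG_i(x)-\gamma_i\,\A^vH_i(x).
\]
Hence $\hp$ is a time-consistent equilibrium if and only if $\hp_i(x)$ maximizes $v_i\mapsto F_i(x,v)$ for all $i$ and $x$.
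\end{theorem}

\begin{corollary}\label{cor:rest}
Let $r=0$ and let $\hp$ be a time-consistent equilibrium. If $\hp(x^*)=0$ and $\mu_i(x^*)\ne0$ at some state $x^*$, then $\partial_iG_i(x^*)=0$.
\end{corollary}

\begin{proof}
The outcome from $x^*$ is constant, so the variance $H_i-G_i^2\ge0$ vanishes at $x^*$. Thus $\partial_iH_i=2G_i\partial_iG_i$ there. The first-order condition for $F_i$ becomes $b_i\mu_i(x^*)\partial_iG_i(x^*)=0$.
\end{proof}

Until Subsection \ref{sub:noise}, we work with a common stock.

\begin{assumption}\label{as:2}
$\xi_i=0$ and $(b_i-r)/\sigma_i=\theta$ for all $i$, and $\lambda+\theta^2>2r$.
\end{assumption}

Put $\kappa=\theta^2$, and describe strategies by the \emph{exposures} $h_i=\sigma_i\pi_i/\theta$. Then
\[
\dd X=rX\,\dd t+h\,\dd R,\qquad \dd R=\kappa\,\dd t+\theta\,\dd B .
\]
With a slight abuse of notation, we index the generator by $h$. For polynomials $f$ of degree at most two, Taylor's formula gives
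\begin{equation}\label{eq:jump}
\A^hf(x)=r\,x\cdot\nabla f(x)+\kappa\,[f(x+h)-f(x)] .
\end{equation}
Define the positive constants
\begin{gather*}
\Lambda_1=\lambda+\kappa-r,\qquad \Lambda_2=\lambda+\kappa-2r,\qquad \Delta=\Lambda_1^2-\kappa\Lambda_2=(\lambda-r)^2+\kappa\lambda,\\
\beta=\Lambda_2/\Lambda_1,\qquad c=\Delta/(\kappa\Lambda_2).
\end{gather*}
When $r=0$, we have $\beta=1$ and $c=\lambda/\kappa$.

The pre-commitment solution has the target form familiar from \cite{ZL,SXZ}. See Appendix \ref{app:pre} for the proof.

\begin{proposition}\label{pr:pre}
Under Assumption \ref{as:2}, the unique pre-commitment equilibrium is
\begin{equation}\label{eq:pre}
h(t)=x^*-X(t),\qquad x^*=\frac{\Lambda_2}{\Delta}\,(\lambda x^0+\Lambda_1y).
\end{equation}
It maximizes every $J_i(x^0;\cdot)$ over all admissible profiles.
\end{proposition}

Thus an equilibrium that implements pre-commitment is the best equilibrium at $x^0$ for all agents simultaneously. To find one, we modify the feedback $x^*-x$ away from the states that it visits. The following theorem, proved in Appendix \ref{app:main}, shows which modifications work.

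\begin{theorem}\label{th:main}
Let Assumption \ref{as:2} hold; Assumption \ref{as:1} is not needed. Suppose that a matrix $\Pi$ and a vector $x^*$ satisfy
\begin{equation}\label{eq:Pi}
\Pi^2=\Pi,\qquad (L\Pi)_{ii}=-c\,\ell_i\quad(i=1,\dots,n),
\end{equation}
and $r\Pi x^*=0$. Then
\begin{equation}\label{eq:h}
h(x)=(I-\beta\Pi)(x^*-x)
\end{equation}
is a time-consistent equilibrium for all values of $(\gamma_i,\mu_{i1},\mu_{i2})_{i\le n}$. If agent $i$ deviates to the exposure $h_i(x)+\delta$, the limit in \eqref{eq:def} equals $\gamma_i\lambda\ell_i^2\delta^2/\beta^2$. If moreover $\Pi(x^0-x^*)=0$, the outcome from $x^0$ satisfies $h(X(t))=x^*-X(t)$.
\end{theorem}

In view of \eqref{eq:pre}, pre-commitment is implemented as soon as \eqref{eq:Pi} has a solution with
\begin{equation}\label{eq:ker}
\Pi y=0\quad\text{if }r=0,\qquad\qquad \Pi y=\Pi x^0=0\quad\text{if }r>0 .
\end{equation}

We next find the solutions of rank one. For $\Pi=pa^\top$, \eqref{eq:Pi} says that $a\cdot p=1$ and $a_i(Lp)_i=-c\ell_i$. Hence all $a_i\ne0$, and
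\begin{equation}\label{eq:p}
p=-c\,L^{-1}(\ell_1/a_1,\dots,\ell_n/a_n)^\top .
\end{equation}
By \eqref{eq:y} and $\sum_i\ell_i=n-\bar\phi$, the remaining condition $a\cdot p=1$ is the scalar equation
\begin{equation}\label{eq:Phi}
\Phi(a):=(a\cdot\phi)\sum_{i=1}^n\frac{\ell_i}{a_i}=-C,\qquad C:=n(1-\bar\phi)\Big(n-\bar\phi+\frac1c\Big).
\end{equation}

\begin{remark}
These equilibria do not appear in \cite{LXY}, where the competitors' aggregate positions are treated as constants in the computation of a best response. For $n=2$ and $\phi\ne0$, the function $t\mapsto\Phi(1,-t)$ vanishes at $\ell_2/\ell_1$ and is unbounded below on $(0,\infty)$. So \eqref{eq:Phi} is solvable, and varying $x^*\in\ker\Pi$ gives a continuum of affine equilibria.

Theorem \ref{th:main} also applies when $\phi=\one$ and $n\ge3$, a case in which \cite[Corollary 2.1]{LXY} finds no equilibrium for $r=0$ and state-independent risk aversion. Take $a=(1,\dots,1,-1/(n-1))^\top$ and $p=-c(\ell_i/a_i)_{i\le n}+s\one$, with $s$ chosen so that $a\cdot p=1$. Since $\sum_i1/a_i=0$ and $L\one=0$, the matrix $pa^\top$ satisfies \eqref{eq:Pi}.
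\end{remark}

\subsection{Common stock with zero interest rate}\label{sub:zero}

When $r=0$, we can decide exactly when pre-commitment is implemented, among all regular strategies.

\begin{theorem}\label{th:zero}
Let Assumption \ref{as:2} hold and $r=0$. The following are equivalent.
\begin{itemize}
\item[$(1)$] Some time-consistent equilibrium implements pre-commitment.
\item[$(2)$] Some equilibrium of the form \eqref{eq:h}, with $\Pi$ of rank one, implements pre-commitment.
\item[$(3)$] $n\ge3$, and the ratios $\phi_i/m_i=2\gamma_i\phi_i/(\mu_{i1}x_i^0+\mu_{i2})$ are not all equal.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:zero}.
\end{proof}

Condition (3) involves neither $\lambda$ nor $\theta$. It fails when $\phi=0$, so competition is necessary.

To interpret the equilibrium in (2), put $w=a\cdot(x-x^*)$. Agent $i$ takes the exposure $x_i^*+p_iw-x_i$. Since $a\cdot h=0$, the variable $w$ moves only when somebody deviates. Her relative wealth $z_i$ is steered towards $T_i=(Lx^*)_i+(Lp)_iw$, and
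\[
G_i=\frac{\lambda z_i+\kappa T_i}{\lambda+\kappa}.
\]
By \eqref{eq:Pi}, each unit of relative wealth that she gains by deviating lowers $T_i$ by $\lambda/\kappa$, so $G_i$ does not move.

\begin{corollary}\label{cor:val}
Let Assumption \ref{as:2} hold, $r=0$, $n\ge3$, and put $\rho=\kappa/\lambda$.
\begin{itemize}
\item[$(1)$] If the ratios $\phi_i/m_i$ are not all equal, some affine equilibrium gives, for every $i$,
\[
\E_{x^0}[Z_i(\tau)]=Z_i(0)+\rho m_i,\qquad \Var_{x^0}[Z_i(\tau)]=\rho m_i^2 .
\]
The constant strategy $h\equiv y$, which is the equilibrium of \cite[Corollary 2.1]{LXY} for state-independent risk aversion, gives the same means and the variances $\rho(1+\rho)m_i^2$.
\item[$(2)$] If the ratios are equal and positive, no time-consistent equilibrium gives all agents their pre-commitment values at $x^0$. However, for each $j$ and $\varepsilon>0$, some affine equilibrium gives these values to all $i\ne j$ and comes within $\varepsilon$ for agent $j$.
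\end{itemize}
\end{corollary}

\begin{proof}
Under \eqref{eq:pre}, $Z_i=Z_i(0)+(1+\rho)m_i(1-Y^0)$, where $\dd Y^0=-Y^0\dd R$ and $Y^0(0)=1$. Both $\E[Y^0(\tau)]$ and $\E[Y^0(\tau)^2]$ equal $1/(1+\rho)$. Under $h\equiv y$, $Z_i(\tau)=Z_i(0)+m_i(\kappa\tau+\theta B(\tau))$. This proves (1).

By Proposition \ref{pr:pre}, a profile attaining all the pre-commitment values is a pre-commitment equilibrium. So the first claim of (2) follows from Theorem \ref{th:zero}. For the second, replace $m_j$ by a nearby $m_j'\ne m_j$ and apply Theorem \ref{th:zero}. By Theorem \ref{th:main}, the resulting strategy is also an equilibrium for the true preferences. By (1), agent $j$ loses $\gamma_j\rho(m_j-m_j')^2$ and the others lose nothing.
\end{proof}

\begin{remark}
The equilibrium property does not rest on the first-order nature of \eqref{eq:def}. Consider the discrete-time game $X_{k+1}=X_k+h(X_k)R_{k+1}$, with i.i.d.\ returns scaled so that $\E R_1=\E R_1^2=\kappa$, which stops after each period with probability $\lambda/(1+\lambda)$. For quadratic $f$, $\E f(x+hR_1)-f(x)$ equals \eqref{eq:jump} with $r=0$. Under \eqref{eq:h}, second moments are bounded, so \eqref{eq:GH} shows that $G_i$ and $H_i$ are the terminal moments evaluated just before the stopping draw. By \eqref{eq:two} below, a one-period deviation leaves the mean unchanged and raises the second moment. Thus \eqref{eq:h} is an exact subgame-perfect equilibrium among the successive selves of the agents.
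\end{remark}

\subsection{Common stock with positive interest rate}\label{sub:pos}

When $r>0$, the pre-commitment path generally spans a plane rather than a line, and one more agent is needed. Put $z^0=Lx^0$.

\begin{theorem}\label{th:pos}
Let Assumption \ref{as:2} hold with $r>0$, and let $x^0$ and $y$ be linearly independent.
\begin{itemize}
\item[$(1)$] If $n=2$ or $\phi\in\operatorname{span}\{x^0,y\}$, no affine equilibrium implements pre-commitment.
\item[$(2)$] If $n=3$, an affine equilibrium implementing pre-commitment exists if and only if the cross product $a=x^0\times y$ has nonzero entries and solves \eqref{eq:Phi}.
\item[$(3)$] If $n\ge4$, such an equilibrium exists whenever the vectors
\begin{equation}\label{eq:four}
z^0\circ x^0,\qquad z^0\circ y,\qquad m\circ x^0,\qquad m\circ y
\end{equation}
are linearly independent.
\end{itemize}
Moreover, fix $\phi\ne0$ and all other parameters except $(x^0,\gamma)$. For Lebesgue-almost every $(x^0,\gamma)$ satisfying Assumption \ref{as:1}, an affine equilibrium implementing pre-commitment exists if $n\ge4$ and does not exist if $n\in\{2,3\}$.
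\end{theorem}

\begin{proof}
See Appendix \ref{app:pos}.
\end{proof}

\begin{remark}
Part (1) covers agents with identical preferences, because then either $\phi=0$ or $y-\mu_{11}x^0/(2\gamma_1)$ is a positive multiple of $\phi$. Theorem \ref{th:pos} is less complete than Theorem \ref{th:zero}. Its negative statements concern only affine strategies, and for $n\ge4$ it leaves a null set of parameters undecided.
\end{remark}

\subsection{Stocks with idiosyncratic noise}\label{sub:noise}

We now drop Assumption \ref{as:2}. If $\xi_i>0$, the wealth of agent $i$ moves separately from the others even when she conforms, and the state no longer records her deviations.

\begin{theorem}\label{th:noise}
Let $r=0$ and $\phi_i>0$ for all $i$. Suppose that the stocks with $\xi_i=0$, if any, have the same Sharpe ratio. Then there is a unique pre-commitment equilibrium. No time-consistent equilibrium implements it if either
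\begin{itemize}
\item[$(a)$] $\xi_i>0$ for all $i$, or
\item[$(b)$] $\xi_i>0$ and $\mu_{i1}=0$ for some $i$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

The condition on the Sharpe ratios only excludes arbitrage. Consequently, for $r=0$, state-independent risk aversion and positive competition parameters, Theorems \ref{th:zero} and \ref{th:noise} settle the question in every arbitrage-free market of the form \eqref{eq:X}. Pre-commitment is implemented if and only if all $\xi_i$ vanish, $n\ge3$, and the ratios $\phi_i/m_i$ are not all equal.

\section{The mean-field game (MFG)}\label{sec:mf}

In this section, Assumption \ref{as:2} holds and $r=0$. The types $(x_i^0,\phi_i,\gamma_i,\mu_{i1},\mu_{i2})$, $i\ge1$, are i.i.d., independent of $(B,\tau)$, and known to all agents. We assume that $m_1>0$ a.s., $\E\phi_1<1$, $\E[|x_1^0|+m_1]<\infty$, and that $\phi_1/m_1$ is not a.s.\ constant. Define
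\[
x_i^\infty=x_i^0+\Big(1+\frac\kappa\lambda\Big)\Big(m_i+\frac{\phi_i\,\E m_1}{1-\E\phi_1}\Big),\qquad X_i^\infty(t)=x_i^\infty+(x_i^0-x_i^\infty)Y^0(t),
\]
in which $\dd Y^0=-Y^0\dd R$ and $Y^0(0)=1$. The average wealth $\bar X(t)=\E[X_1^\infty(t)\mid\mathcal F_t^B]$ solves
\begin{equation}\label{eq:mf}
\dd\bar X=(\bar x^\infty-\bar X)\,\dd R,\qquad \bar x^\infty=\E x_1^\infty .
\end{equation}
As in \cite{LXY}, a representative agent of a given type uses a feedback $h(x,\bar x)$, evaluates $X(\tau)-\phi\bar X(\tau)$, and takes the dynamics of $\bar X$ as given. Regularity and time consistency are defined as in Subsection \ref{sub:model}, with the state $(x,\bar x)$.

\begin{theorem}\label{th:mf}
For almost every sequence of types, the following statements hold.
\begin{itemize}
\item[$(1)$] For all large $n$, the $n$-agent game has an affine time-consistent equilibrium such that the outcomes $X^{(n)}$ satisfy $X_i^{(n)}\to X_i^\infty$ for each $i$ and $\bar X^{(n)}\to\bar X$, almost surely and locally uniformly in time.
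\item[$(2)$] For no $i$ is $X_i^\infty$ the outcome of a regular time-consistent strategy of the representative agent of that type facing \eqref{eq:mf}.
\end{itemize}
\end{theorem}

\begin{proof}
For large $n$, Assumption \ref{as:1} and condition (3) of Theorem \ref{th:zero} hold. The implementing equilibrium has the outcome
\[
X_i^{(n)}=x_i^0+\Big(1+\frac\kappa\lambda\Big)\Big(m_i+\frac{\phi_i\bar m}{1-\bar\phi}\Big)(1-Y^0),
\]
and (1) follows from the law of large numbers.

Suppose that a regular time-consistent $h$ generates $X_i^\infty$. Since $Y^0(t)$ is lognormal, continuity gives $h(x_i^\infty,\bar x^\infty)=0$. Both components of the state are at rest at this point, and $\mu_{i1}x_i^\infty+\mu_{i2}>0$. The proof of Corollary \ref{cor:rest} then gives $G_x=0$ there. On the other hand, the first-order expansion of the equation for $G$ in \eqref{eq:GH} gives $\lambda(G_x-1)=\kappa h_xG_x$ at the same point. This is a contradiction.
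\end{proof}

\begin{remark}
Theorem \ref{th:mf} does not conflict with the convergence result of \cite{LXY}, which concerns one sequence of strategies for homogeneous agents. For convergence theorems under other assumptions, see Lacker \cite{Lac} and, for time-inconsistent games, Possama\"i and Rossato \cite{PR}. Cardaliaguet and Rainer \cite{CR} obtained limits other than the MFG solution in ergodic games, by means of history-dependent punishments.
\end{remark}

\section{Numerical Analysis}\label{sec:num}

We give an example in which all values are exact. Let $n=3$, $r=0$, $b_i=0.04$, $\sigma_i=0.2$, $\xi_i=0$ and $\lambda=0.04$. Then $\pi=h$ and $c=1$. Take
\[
\phi=(1,0,0),\qquad \gamma=(1,\tfrac17,\tfrac18),\qquad \mu_{i1}=0,\qquad \mu_{i2}=2,\qquad x^0=(100,100,100).
\]
We obtain $m=(1,7,8)$, $y=(9,7,8)$, $x^*=(118,114,116)$ and $C=22/3$. The vector $a=(7,-1,-7)$ is orthogonal to $y$ and solves \eqref{eq:Phi}, and \eqref{eq:p} gives $p=(3,7,1)/7$. With $u=x_1-x_3-(x_2-100)/7$, the equilibrium is
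\[
\hp_1=118-x_1+3u,\qquad \hp_2=114-x_2+7u,\qquad \hp_3=116-x_3+u .
\]

Consider agent 3. Her terminal mean is $(x_3+116+u)/2$, which does not depend on $x_3$, and her variance is $\hp_3^2/4$. If she adds $\delta$ to her position, the drift of this variance rises by $0.04\,\delta^2$, as Theorem \ref{th:main} predicts.

Table \ref{tab} compares this equilibrium with the constant one. The certainty-equivalent gain is $J_i/2-Z_i(0)$. For these parameters, the constant equilibrium is worth no more than a market in which nobody invests. Our equilibrium halves every variance, including those of agents 2 and 3, who have no relative concerns themselves.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Mean gain & Variance & Certainty-equivalent gain\\
\midrule
Constant equilibrium & $(1,7,8)$ & $(2,98,128)$ & $(0,0,0)$\\
Equilibrium \eqref{eq:h} & $(1,7,8)$ & $(1,49,64)$ & $(0.5,\,3.5,\,4)$\\
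\bottomrule
\end{tabular}
\caption{Terminal relative wealth of the three agents.}\label{tab}
\end{table}

\appendix

\section{Proof of Theorem \ref{th:ver}}\label{app:ver}

Under $\pi^\epsilon$, the wealth on $[0,\epsilon]$ solves an equation with Lipschitz coefficients, so $\E|X(\epsilon)-x|^4=O(\epsilon^2)$. Let $f\in C^2$ have at most quadratic growth. For each $\eta>0$, its second-order Taylor remainder at $x$, for an increment $u$, is bounded by $\eta|u|^2+C_\eta|u|^4$. Hence $\E f(X(\epsilon))=f(x)+\epsilon\A^vf(x)+o(\epsilon)$. By the Markov property,
\begin{align*}
\E[Z_i(\tau)]&=\E\Big[\int_0^\epsilon\lambda e^{-\lambda s}Z_i(s)\,\dd s+e^{-\lambda\epsilon}G_i(X(\epsilon))\Big]\\
&=G_i(x)+\epsilon\big[\lambda(Lx)_i-\lambda G_i(x)+\A^vG_i(x)\big]+o(\epsilon).
\end{align*}
The same formula holds for the second moment, with $(Lx)_i^2$ and $H_i$. Repeating the computation without a deviation gives \eqref{eq:GH}. Therefore the deviation changes the two moments by $\epsilon(\A^v-\A^{\hp(x)})G_i$ and $\epsilon(\A^v-\A^{\hp(x)})H_i$, up to $o(\epsilon)$. Substituting into
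\[
J_i=\mu_i(x)\E[Z_i(\tau)]+\gamma_i(\E[Z_i(\tau)])^2-\gamma_i\E[Z_i(\tau)^2]
\]
gives the stated limit. \qed

\section{Proof of Proposition \ref{pr:pre}}\label{app:pre}

We begin with two facts valid in the general market \eqref{eq:X}. Let $f(t)$ be a polynomial of degree at most two in finitely many admissible wealth processes, and let $d_f(t)$ be its drift. Then
\begin{equation}\label{eq:dyn}
\E[\lambda f(\tau)-d_f(\tau)]=\lambda f(0).
\end{equation}
To see this, apply It\^o's formula to $e^{-\lambda t}f(t)$. The stochastic integral is a martingale by the Burkholder-Davis-Gundy inequality. By admissibility, $e^{-\lambda t}\E[|f(t)|+|d_f(t)|]$ is integrable on $(0,\infty)$. In particular, the boundary term vanishes along a sequence $t\to\infty$.

\begin{lemma}\label{le:pre}
An admissible profile is a pre-commitment equilibrium if and only if
\begin{equation}\label{eq:orth}
\E\big[\big(m_i+\E[Z_i(\tau)]-Z_i(\tau)\big)\,g(\tau)\big]=0
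\end{equation}
for every $i$ and every admissible wealth process $g$ of agent $i$ with $g(0)=0$. There is at most one such profile.
\end{lemma}

\begin{proof}
A deviation replaces $Z_i$ by $Z_i+\ell_ig$. The objective is concave and quadratic in $g$, and \eqref{eq:orth} is its first-order condition.

Let $g_i$ be the difference of the wealths of agent $i$ in two equilibria. Subtracting the two conditions gives $\Var[g_i(\tau)]=\phi_i\Cov(\bar g(\tau),g_i(\tau))$. So the standard deviations satisfy $\mathrm{sd}(g_i(\tau))\le\phi_i\,\mathrm{sd}(\bar g(\tau))$. Averaging yields $\mathrm{sd}(\bar g(\tau))\le\bar\phi\,\mathrm{sd}(\bar g(\tau))$, and therefore every $g_i(\tau)$ is constant. Since $\tau$ is independent with a positive density, and $g_i$ is continuous with $g_i(0)=0$, we get $g_i\equiv0$.
\end{proof}

Now let Assumption \ref{as:2} hold. Take $h=x^*-X$ with arbitrary $x^*$ and $X(0)$. By \eqref{eq:jump},
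\[
\frac{\dd}{\dd t}\E[X_i^2]=(2r-\kappa)\E[X_i^2]+\kappa(x_i^*)^2,
\]
so the profile is admissible because $\Lambda_2>0$. With $z^*=Lx^*$, we have $\dd Z_i=rZ_i\,\dd t+(z_i^*-Z_i)\,\dd R$. For any admissible wealth process $g$, the drift of $(z_i^*-Z_i)g$ is $r(z_i^*-2Z_i)g-\kappa(z_i^*-Z_i)g$. Applying \eqref{eq:dyn} to $Z_i$ and to $(z_i^*-Z_i)g$, we obtain
\begin{align}
\Lambda_1\E[Z_i(\tau)]&=\lambda Z_i(0)+\kappa z_i^*,\label{eq:mean}\\
\E\big[(\Lambda_1z_i^*-\Lambda_2Z_i(\tau))\,g(\tau)\big]&=\lambda\,(z_i^*-Z_i(0))\,g(0).\label{eq:price}
\end{align}

By \eqref{eq:price}, condition \eqref{eq:orth} holds if $z_i^*/\beta=m_i+\E[Z_i(\tau)]$. By \eqref{eq:mean}, with $X(0)=x^0$, this means $\Delta z^*=\Lambda_2(\lambda Lx^0+\Lambda_1m)$, which is \eqref{eq:pre}.

Finally, under any other admissible profile, $Z_i$ differs from its equilibrium value by an admissible wealth process starting from zero. As the stock is common, agent $i$ could produce the same $Z_i$ by deviating alone. This proves the last assertion. \qed

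\section{Proof of Theorem \ref{th:main}}\label{app:main}

\textbf{Step 1.} We first solve the wealth equation. For $\alpha\in\{0,\beta\}$, let
\[
\dd Y^\alpha=Y^\alpha[r\,\dd t-(1-\alpha)\,\dd R],\qquad Y^\alpha(0)=1 .
\]
The expectations of $Y^\alpha$ and $Y^\alpha Y^{\alpha'}$ grow at the rates $r-\kappa+\kappa\alpha$ and $2r-\kappa+\kappa\alpha\alpha'$. Note that
\begin{equation}\label{eq:const}
\Lambda_1-\kappa\beta=\frac{\Delta}{\Lambda_1}>0,\qquad \Lambda_2-\kappa\beta^2=\frac{\Lambda_2\Delta}{\Lambda_1^2}>0,\qquad 1+c=\frac{\Lambda_1^2}{\kappa\Lambda_2}.
\end{equation}
Hence $Y^0$ and $Y^\beta$ are admissible wealth processes, and
\begin{equation}\label{eq:mom}
\E[Y^\alpha(\tau)]=\frac{\lambda}{\Lambda_1-\kappa\alpha},\qquad \E[Y^\alpha(\tau)Y^{\alpha'}(\tau)]=\frac{\lambda}{\Lambda_2-\kappa\alpha\alpha'} .
\end{equation}

Let $\widetilde X$ solve $\dd\widetilde X=r\widetilde X\,\dd t+(x^*-\widetilde X)\,\dd R$ with $\widetilde X(0)=x^*$, and put $\widetilde Z=L\widetilde X$. Then $\widetilde X-x^*$ is a scalar process times $rx^*$, so $\Pi(\widetilde X-x^*)=0$. Substitution, using $\Pi^2=\Pi$, shows that the outcome of \eqref{eq:h} is
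\begin{equation}\label{eq:flow}
X^x=\widetilde X+Y^0(I-\Pi)(x-x^*)+Y^\beta\,\Pi(x-x^*).
\end{equation}
It is admissible, so $h$ is regular. If $\Pi(x^0-x^*)=0$, then $\Pi(X^{x^0}-x^*)\equiv0$, which proves the last assertion of the theorem.

\medskip\noindent\textbf{Step 2.} Write $Z^x=LX^x$. By \eqref{eq:flow} and \eqref{eq:Pi},
\[
\frac{\partial Z_i^x(\tau)}{\partial x_i}=\ell_iD,\qquad D:=(1+c)Y^0(\tau)-cY^\beta(\tau).
\]
From \eqref{eq:const} and \eqref{eq:mom}, we compute
\[
\E[D]=\lambda\Big(\frac{1+c}{\Lambda_1}-\frac{c\Lambda_1}{\Delta}\Big)=0,\qquad
\E[DY^\beta(\tau)]=\lambda\Big(\frac{1+c}{\Lambda_2}-\frac{c\Lambda_1^2}{\Lambda_2\Delta}\Big)=0 .
\]
Consequently, $\E[D^2]=(1+c)\E[DY^0(\tau)]=(1+c)\lambda/\Lambda_2=\lambda/(\kappa\beta^2)$. Next, apply \eqref{eq:price} to $\widetilde Z_i$, which starts from $z_i^*$, and to $g=(1+c)Y^0-cY^\beta$. This gives
\[
\Lambda_2\E[D\widetilde Z_i(\tau)]=\Lambda_1z_i^*\,\E[D]=0 .
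\]

\medskip\noindent\textbf{Step 3.} We have $x+h(x)=x^*+\beta\Pi(x-x^*)$. By \eqref{eq:flow}, $Z_i^{x+h(x)}(\tau)$ is the sum of $\widetilde Z_i(\tau)$ and a constant multiple of $Y^\beta(\tau)$. Step 2 therefore gives, for all $x$,
\begin{equation}\label{eq:two}
\partial_iG_i(x)=\ell_i\E[D]=0,\qquad (\partial_iH_i)(x+h(x))=2\ell_i\E\big[DZ_i^{x+h(x)}(\tau)\big]=0 .
\end{equation}
Now replace $h(x)$ by $h(x)+\delta e_i$. By \eqref{eq:jump} and \eqref{eq:two}, $\A^hG_i(x)$ is unchanged, while $\A^hH_i(x)$ increases by
\[
\kappa\big[H_i(x+h(x)+\delta e_i)-H_i(x+h(x))\big]=\kappa\ell_i^2\,\E[D^2]\,\delta^2=\lambda\ell_i^2\delta^2/\beta^2 .
\]
Theorem \ref{th:ver} completes the proof. Neither that theorem nor \eqref{eq:price} uses Assumption \ref{as:1}. \qed

\section{Proof of Theorem \ref{th:zero}}\label{app:zero}

The obstruction is contained in the following lemma, which holds for all $r$ allowed by Assumption \ref{as:2}.

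\begin{lemma}\label{le:obs}
Let $M,K,P$ be real $n\times n$ matrices, with $P$ symmetric and positive semidefinite, such that
\begin{equation}\label{eq:KP}
K(\Lambda_1I-\kappa M)=\lambda L,\qquad \Lambda_2P-\kappa M^\top PM=\lambda L^\top L .
\end{equation}
If $My=0$ and $K$ has zero diagonal, then $M\phi\ne0$ and $n\ge3$.
\end{lemma}

\begin{proof}
Let $Mv=\alpha v$ with $0\ne v\in\mathbb C^n$, and let $v^\dagger$ be the conjugate transpose. Then $(\Lambda_2-\kappa|\alpha|^2)v^\dagger Pv=\lambda|Lv|^2>0$, so $\kappa^2|\alpha|^2<\kappa\Lambda_2<\Lambda_1^2$. Thus $N=\lambda(\Lambda_1I-\kappa M)^{-1}$ exists, and its eigenvalues have positive real parts. One of them is $\lambda/\Lambda_1$, with eigenvector $y$. Hence
\[
K=LN,\qquad \tr N\ge\lambda/\Lambda_1,\qquad \det N>0 .
\]
If $M\phi=0$, then
\[
0=\tr K=\tr N-\tfrac1n\one^\top N\phi\ge(1-\bar\phi)\lambda/\Lambda_1>0,
\]
which is impossible. This also excludes $n=1$, for which $M=0$.

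Let $n=2$. The vectors $y$ and $Ky=(\lambda/\Lambda_1)m$ are positive and $K$ has zero diagonal, so $K_{12},K_{21}>0$. Then $\det K<0$, whereas $\det K=(1-\bar\phi)\det N>0$.
\end{proof}

It is clear that (2) implies (1).

\medskip\noindent\textbf{Step 1.} We show that (1) implies (3). The pre-commitment outcome is $x^*-(1+\kappa/\lambda)Y^0y$, with $x^*=x^0+(1+\kappa/\lambda)y$. Since $Y^0(t)$ is lognormal, an implementing equilibrium satisfies $h(x^*-sy)=sy$ for all $s\ge0$. So $h(x^*)=0$, and $My=0$, where $M-I$ is the Jacobian matrix of $h$ at $x^*$.

Let $K$ be the Jacobian matrix of $G=(G_1,\dots,G_n)$ at $x^*$. As $\mu_i(x^*)\ge\mu_i(x^0)>0$, Corollary \ref{cor:rest} shows that $K$ has zero diagonal. Expanding the first equation of \eqref{eq:GH} to first order at $x^*$ gives $\lambda(K-L)=\kappa K(M-I)$.

The function $S(x)=\E_x|Z(\tau)-Lx^*|^2$ is a linear combination of the $H_i$, the $G_i$ and a constant. It is therefore $C^2$ and satisfies $\lambda[S-|L(x-x^*)|^2]=\A^{h(x)}S$. It is nonnegative and vanishes at $x^*$, so its gradient there is zero and its Hessian $2P$ is positive semidefinite. Expanding the equation to second order gives $\lambda(P-L^\top L)=\kappa(M^\top PM-P)$.

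These two identities are \eqref{eq:KP} for $r=0$. By Lemma \ref{le:obs}, $n\ge3$ and $\phi$ is not a multiple of $y$. Since $L\phi=(1-\bar\phi)\phi$ and $Ly=m$, the latter condition is equivalent to $\phi$ not being a multiple of $m$.

\medskip\noindent\textbf{Step 2.} We show that (3) implies (2). By \eqref{eq:ker}, it suffices to solve \eqref{eq:Phi} with $a\cdot y=0$. The ratios $\psi_i=\phi_i/y_i$ are not all equal. Relabel the agents so that $\psi_1$ is the largest and $\psi_2<\psi_1$. For $t\in(0,1]$, define $a=a(t)$ by
\[
a_2=\dots=a_{n-1}=1,\qquad a_n=t,\qquad a_1=-\frac1{y_1}\sum_{j\ge2}a_jy_j .
\]
Then $a\cdot y=0$. Because $n\ge3$, we have $a_1\le-y_2/y_1$ and
\[
-a\cdot\phi=\sum_{j\ge2}a_j(\psi_1y_j-\phi_j)\ge\psi_1y_2-\phi_2>0 .
\]
As $t\downarrow0$, the sum $\sum_i\ell_i/a_i$ tends to $+\infty$. Hence $\Phi(a(t))\to-\infty$.

Now take $t=1$. From $y=m+\bar y\phi$, we get $\psi_1<1/\bar y$, and so $\psi_1y_j-\phi_j<m_j/\bar y$. Therefore
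\[
0<-a\cdot\phi<\frac{n\bar m}{\bar y}=n(1-\bar\phi),\qquad \sum_i\frac{\ell_i}{a_i}<\sum_i\ell_i=n-\bar\phi .
\]
It follows that $\Phi(a(1))>-n(1-\bar\phi)(n-\bar\phi)>-C$. By continuity, $\Phi(a(t))=-C$ for some $t\in(0,1)$. \qed

\section{Proof of Theorem \ref{th:pos}}\label{app:pos}

\textbf{Step 1.} We prove (1). Suppose that the affine equilibrium $h(x)=x^*-x+Mx+k$ implements pre-commitment. Then $MX+k\equiv0$ along \eqref{eq:pre}. The diffusion coefficient of this process gives $M(x^*-X)=0$, and its drift then gives $rMX=0$. Hence $Mx^0=Mx^*=0$ and $k=0$. By \eqref{eq:pre}, also $My=0$.

Let $Kx$ be the linear part of $G$, and let $x^\top P_ix$ be the quadratic part of $H_i\ge0$, with $P_i$ symmetric. By \eqref{eq:GH} and \eqref{eq:jump},
\begin{equation}\label{eq:KPi}
K(\Lambda_1I-\kappa M)=\lambda L,\qquad \Lambda_2P_i-\kappa M^\top P_iM=\lambda L^\top e_ie_i^\top L .
\end{equation}
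The first-order condition in Theorem \ref{th:ver} reads
\[
[\mu_i(x)+2\gamma_iG_i(x)]\,K_{ii}=\gamma_i(\partial_iH_i)(x^*+Mx).
\]
In the direction $y$, the right-hand side is constant, while the bracket has derivative $\mu_{i1}y_i+2\gamma_i\lambda m_i/\Lambda_1>0$. Thus both sides vanish identically, and
\begin{equation}\label{eq:foc}
K_{ii}=0,\qquad e_i^\top P_iM=0 .
\end{equation}
Lemma \ref{le:obs}, with $P=\sum_iP_i$, gives $n\ge3$ and $M\phi\ne0$. This proves (1).

\medskip\noindent\textbf{Step 2.} We prove (2). Sufficiency follows from \eqref{eq:ker}--\eqref{eq:Phi}. For necessity, Step 1 gives $M=qa^\top$, with $a=x^0\times y$ and some $q\in\R^3$. Put $\alpha=a\cdot q$ and $u=Lq$. The first equation of \eqref{eq:KPi} and $K_{ii}=0$ give
\[
-\kappa a_i(Kq)_i=\lambda\ell_i,\qquad (\Lambda_1-\kappa\alpha)Kq=\lambda u .
\]
Hence all $a_i\ne0$ and $q\ne0$, so $u\ne0$. Moreover,
\begin{equation}\label{eq:au}
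\kappa a_iu_i=-\ell_i(\Lambda_1-\kappa\alpha).
\end{equation}
Evaluate the second equation of \eqref{eq:KPi} on the pairs $(e_i,q)$ and $(q,q)$. Since $e_i^\top P_iq=0$ by \eqref{eq:foc}, we get
\[
-\kappa a_i\alpha\,q^\top P_iq=\lambda\ell_iu_i,\qquad (\Lambda_2-\kappa\alpha^2)\,q^\top P_iq=\lambda u_i^2 .
\]
Choose $i$ with $u_i\ne0$, eliminate $q^\top P_iq$, and use \eqref{eq:au}. The result is $\Lambda_2-\kappa\alpha^2=\alpha(\Lambda_1-\kappa\alpha)$, that is, $\alpha=\beta$. Thus $\Pi=M/\beta$ is a projection of rank one. By \eqref{eq:au} and \eqref{eq:const}, it satisfies \eqref{eq:Pi}, so $a$ solves \eqref{eq:Phi}.

\medskip\noindent\textbf{Step 3.} We prove (3). For $t\in\R^n$, put
\[
v_i=t_im_i,\qquad v_i'=\frac{(1+c)\ell_i}{m_i}-t_iz_i^0,\qquad \Pi=I-x^0v^\top-y\,v'^\top .
\]
Then $(L\Pi)_{ii}=\ell_i-z_i^0v_i-m_iv_i'=-c\ell_i$. The four conditions
\[
v\cdot x^0=1,\qquad v\cdot y=0,\qquad v'\cdot x^0=0,\qquad v'\cdot y=1
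\]
prescribe the inner products of $t$ with the vectors \eqref{eq:four}, so they can be met. They imply $\Pi x^0=\Pi y=0$ and hence $\Pi^2=\Pi$. Thus \eqref{eq:Pi} and \eqref{eq:ker} hold.

\medskip\noindent\textbf{Step 4.} We prove the last assertion. The map $(x^0,\gamma)\mapsto(x^0,y)$ is a diffeomorphism from the parameter set onto an open subset of $\R^{2n}$. It therefore suffices to show that the exceptional pairs lie in the zero set of a nonzero polynomial on $\R^{2n}$. This is clear for linear dependence of $x^0$ and $y$, which settles $n=2$.

For $n=3$, use $a_1a_2a_3(\Phi(a)+C)$ with $a=x^0\times y$. This polynomial is positive when $a=\one$.

For $n\ge4$, use the Gram determinant of \eqref{eq:four}. Relabel so that $\phi_1>0$, and take $x^0=(1,1,-2,0,\dots,0)^\top$, so that $z^0=x^0$. Choose $y$ with $y_4=2$, $y_j=0$ for $j>4$, and $y_1+y_2+y_3=n-2$, in such a way that $(y_1,y_2,y_3)$ lies outside the plane spanned by $(1,1,-2)$ and $(\phi_1,\phi_2,\phi_3)$. This is possible because $n-2\ne0$. Then $\bar y=1$ and $m=y-\phi$. The vectors $x^0\circ x^0$, $x^0\circ y$ and $x^0\circ(y-\phi)$ are independent and have fourth entry zero. The fourth entry of $m\circ y$ is $2(2-\phi_4)\ne0$. So the determinant is nonzero at this point. \qed

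\section{Proof of Theorem \ref{th:noise}}\label{app:noise}

\textbf{Step 1.} We first solve a Riccati equation. The condition on the Sharpe ratios lets us write $b_i=\xi_i\vartheta_i+\sigma_i\vartheta_0$ for some $\vartheta\in\R^{n+1}$. In this proof, put $\kappa=|\vartheta|^2$, so that $bb^\top\preceq\kappa\Sigma$. Let $\mathsf b=\diag(b)$ and
\[
Q=\diag(\phi)^{-1}L=\diag(\phi)^{-1}-\tfrac1n\one\one^\top .
\]
The matrix $Q$ is symmetric. It is positive definite because $(\sum_iv_i)^2/n\le\bar\phi\sum_iv_i^2/\phi_i$.

For $P\succ0$, the Schur product theorem gives $\kappa\,P\circ\Sigma\succeq\mathsf bP\mathsf b\succ0$. Hence
\[
\Gamma(P):=P\mathsf b(P\circ\Sigma)^{-1}\mathsf bP\qquad\text{satisfies}\qquad 0\prec\Gamma(P)\preceq\kappa P .
\]
The continuous map $P\mapsto[\lambda Q+\kappa P-\Gamma(P)]/(\lambda+\kappa)$ therefore sends the compact convex set $\{\frac{\lambda}{\lambda+\kappa}Q\preceq P\preceq Q\}$ into itself. By Brouwer's theorem, there is $P\succ0$ with $\Gamma(P)=\lambda(Q-P)$.

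\medskip\noindent\textbf{Step 2.} Next, we construct the pre-commitment equilibrium. Put
\[
K=\diag(\phi)P,\qquad x^*=x^0+K^{-1}m,\qquad U=X-x^*,\qquad \pi=-(P\circ\Sigma)^{-1}\mathsf bPU .
\]
The drift of $U^\top PU$ is $-U^\top\Gamma(P)U$. So $U^\top PU$ is a nonnegative supermartingale whose mean decays exponentially. Thus $\pi$ is admissible and $U(t)\to0$ a.s.

The drift of $PU$ is $\lambda(P-Q)U$. By \eqref{eq:dyn}, for every initial value,
\begin{equation}\label{eq:EU}
\E[LU(\tau)]=KU(0).
\end{equation}
For $X(0)=x^0$, this says that $m+\E[Z(\tau)]=Lx^*$.

Let $g$ be an admissible wealth process of agent $i$, with strategy $k$ and $g(0)=0$. The drift of $(PU)_ig$ is
\[
\lambda((P-Q)U)_i\,g+k\big[b_i(PU)_i+((P\circ\Sigma)\pi)_i\big],
\]
and the bracket vanishes. By \eqref{eq:dyn}, $\E[(QU(\tau))_i\,g(\tau)]=0$, which is \eqref{eq:orth}. By Lemma \ref{le:pre}, $\pi$ is the unique pre-commitment equilibrium.

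\medskip\noindent\textbf{Step 3.} We show that some agent $i$ has $\xi_i>0$ and $\mu_i(x^*)\ne0$. This is immediate in case (b). In case (a), suppose that $\mu_j(x^*)=0$ for all $j$, and let $\Theta=\diag(\mu_{j1}/(2\gamma_j))$. Then $m=\Theta(x^0-x^*)$, so $(K+\Theta)(x^*-x^0)=0$. Since $\diag(\phi)^{-1}(K+\Theta)\succ0$, we get $x^*=x^0$ and $m=0$, contrary to Assumption \ref{as:1}.

Fix such an $i$, and suppose that $\hp$ implements pre-commitment. Letting $t\to\infty$ in $\hp(X(t))=\pi(t)$ gives $\hp(x^*)=0$. By Corollary \ref{cor:rest}, $\partial_iG_i(x^*)=0$. By the Markov property and \eqref{eq:EU},
\[
G(X(t))=\E\Big[\int_t^\infty\lambda e^{-\lambda(s-t)}Z(s)\,\dd s\,\Big|\,\mathcal F_t\Big]=Lx^*+KU(t).
\]
Taking the covariation of the $i$-th component with $W_i$, we obtain
\[
\xi_i\,\pi_i(t)\,[\partial_iG_i(X(t))-K_{ii}]=0\qquad\text{for all }t,\text{ a.s.}
\]
The bracket tends to $-K_{ii}<0$. Hence, almost surely, $\pi_i(t)=0$ for all large $t$.

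\medskip\noindent\textbf{Step 4.} Finally, we show that this is impossible. Write $\dd U=A_0U\,\dd t+\sum_{k=1}^{n+1}A_kU\,\dd W_k$, with constant matrices $A_k$ and $W_{n+1}=B$. Let $\mathcal N$ be the space of row vectors $q$ such that, almost surely, $qU(t)=0$ for all large $t$. If $q\in\mathcal N$, covariation with $W_k$ shows that $qA_k\in\mathcal N$ for $k\ge1$. The martingale part of $qU$ is then eventually constant, so $qA_0\in\mathcal N$ as well.

Consequently, for a basis $q_1,\dots,q_d$ of $\mathcal N$, the process $(q_1U,\dots,q_dU)$ solves a homogeneous linear equation with constant coefficients. Its fundamental matrix is almost surely invertible at all times. The process is eventually zero, so it is identically zero.

Since $\pi_i=qU$ for some $q\in\mathcal N$, we get $\pi_i\equiv0$. Thus $U_i$ is constant, and $U_i\equiv0$ because $U(t)\to0$. But \eqref{eq:EU} gives $\E[U_i(\tau)]=-y_i<0$. This contradiction completes the proof. \qed

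\end{document}
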